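# Uniform Symmetry of Generalization and Training Errors and Smoothness of Singular Learning Machines

Claude

*Autonomous unpublished manuscript*

**Key Words:** singular learning machines, maximum likelihood, resolution of singularities, tangent cone, second fundamental form, Wilks' theorem

## Abstract

In maximum likelihood learning, the generalization and training errors are asymptotically equal in size and opposite in sign, even when the true distribution is fixed at a singularity. This paper asks whether the symmetry survives when the true distribution moves. For analytic learning machines, we prove that the two errors are symmetric in mean and variance, locally uniformly in the true distribution, if and only if the set of realizable distributions is a $C^1$ manifold without boundary. Firstly, singularities are resolved on pairs of parameters, which yields a limit theorem for every moving true distribution. Secondly, the Gaussian limit is shown to be symmetric at all points and scales only on linear subspaces. Lastly, smoothness is deduced from the rationality of subanalytic exponents. We also obtain a converse of Wilks' theorem, and show that the symmetry of the means already fails near singularities of perceptrons, normal mixtures, and reduced rank regression.

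## 1 Introduction

In a regular model with $d$ parameters, the generalization and training errors of the maximum likelihood estimator behave as $d/2n$ and $-d/2n$. This symmetry is the source of the factor two in AIC. Amari, Park and Ozeki (2002) studied the two errors at singularities of simple machines. Watanabe (2005) used resolution of singularities to obtain the symmetry in general analytic machines, with another constant in place of $d/2$. His argument concerns the random variables themselves, whose sum is $o_p(1/n)$. The symmetry therefore appears to be insensitive to singularities.

In that theorem the true distribution is fixed before $n$ tends to infinity. Model selection, however, is difficult precisely when the true distribution is near a smaller model, at a distance which depends on $n$. It is natural to ask which learning machines keep the symmetry uniformly in the true distribution.

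Several earlier works treat a moving true distribution. Watanabe and Amari (2003) computed Bayes errors near a singularity and found that they are not symmetric. The likelihood ratio is known to be governed by a tangent cone (Chernoff, 1954; Dacunha-Castelle & Gassiat, 1997; Liu & Shao, 2003; Drton, 2009), also under local alternatives (Ekvall, Hössjer, Bottai, & Albin, 2026). Invariance of its local limit law governs consistency of the bootstrap (Tuvaandorj, 2026). Closest to our question, Mitchell, Allman and Rhodes (2019, 2022) studied the likelihood ratio and the bias of AIC near singularities of submodels of a regular model, and exhibited nonuniform behavior in examples. These works describe the limits and the consequences of their variation. To our knowledge, no characterization of the machines with uniform symmetry has been given.

In this paper, we show that uniform symmetry in mean and variance is equivalent to $C^1$ smoothness of the set of distributions. Nonidentifiability and a degenerate Fisher information matrix do no harm by themselves. On the other hand, every boundary, crossing, or cusp of that set destroys the uniformity. The machine need not be contained in a finite dimensional regular model.

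The second section defines the symmetry for a moving true distribution, and the third states the main theorems. The fourth section resolves singularities on pairs of parameters, and the fifth derives the Gaussian limit. Its rigidity is established in the sixth section, and the main theorems are proved in the seventh. Examples and a remaining question are discussed in the eighth section, and the ninth concludes.

## 2 Errors under a Moving True Distribution

Let $p(x|w)$, $w\in W\subset\mathbf R^d$, be a learning machine. Let $X_1,\dots,X_n$ be independent samples from $p(x|w)$, with expectation denoted by $E_w$, and let $\hat w$ be any measurable maximum likelihood estimator. We define

$$
G_n=n\int p(x|w)\log\frac{p(x|w)}{p(x|\hat w)}\,dx,\qquad
T_n=\sum_{i=1}^n\log\frac{p(X_i|\hat w)}{p(X_i|w)} .
$$

The generalization error is $E_w[G_n]/n$, the training error is $-E_w[T_n]/n$, and the learning coefficient at $w$ is $\lim_n E_w[T_n]$.

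We fix a reference probability density $q(x)$ and put

$$
\rho_w(x)=\frac{p(x|w)}{q(x)},\qquad M=\{\rho_w\,;\,w\in W\}\subset L^2(q).
$$

The norm of $L^2(q)$ is denoted by $\|\cdot\|$.

**Definition.** Consider a sequence $(n,w)=(n_j,w_j)$ with $n_j\to\infty$. Along this sequence,

- *symmetry in mean* holds if $E_w[G_n-T_n]\to0$;
- *symmetry in mean and variance* holds if, in addition, $E_w[G_n^2-T_n^2]\to0$;
- *strong symmetry* holds if $E_w|G_n-T_n|^s\to0$ for every $s\ge1$.

A symmetry holds *locally uniformly* on a relatively open set $O\subset M$ if it holds along every sequence for which $\rho_{w_j}$ converges to a point of $O$. Equivalently, the convergence is uniform on compact subsets of $O$.

A sequence is *local* at $\rho_0\in M$ if $\sqrt{n_j}\,\|\rho_{w_j}-\rho_0\|$ is bounded. A symmetry is *stable* at $\rho_0$ if it holds along all local sequences.

**Example.** Let $p(x|w)$ be the normal distribution $N(w,1)$, with $W=[0,1]$ and $w=\theta/\sqrt n$. Then $T_n-G_n$ converges in law to $\theta\max(z-\theta,0)$, where $z$ is standard normal. The symmetry holds for every fixed $w$, but it is not stable at $w=0$. In this example the difference has one sign. In nonconvex machines it takes both signs, and the problem is to exclude cancellation.

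## 3 Main Theorems

The following conditions are assumed throughout. We omit the trivial case in which $M$ is one point.

**(A.1)** $W$ is a compact subanalytic subset of $\mathbf R^d$.

**(A.2)** There are an open set $\Omega\subset\mathbf C^d$ containing $W$ and a function $F\ge1$, belonging to $L^s(q)$ for all finite $s$, with the following property. For every $x$, the function $w\mapsto\rho_w(x)$ extends holomorphically to $\Omega$, is real on $\Omega\cap\mathbf R^d$, and satisfies

$$
|\rho_w(x)|\le F(x)\quad(w\in\Omega),\qquad \rho_w(x)\ge 1/F(x)\quad(w\in W).
$$

**Remark.** Condition (A.2) holds for tanh networks and reduced rank regression with bounded inputs and standard normal noise. It also holds for normal mixtures with a known common covariance, and for analytic machines with positive probabilities on a finite set.

**Theorem 1.** *For a relatively open set $O\subset M$, the following are equivalent.*

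*(a) Symmetry in mean and variance holds locally uniformly on $O$.*

*(b) Strong symmetry holds locally uniformly on $O$.*

*(c) Near each point of $O$, the set $M$ is a finite dimensional $C^1$ submanifold of $L^2(q)$ without boundary.*

The *tangent cone* of $M$ at $\rho_0$ is $C=\lim_{r\to+0}(M-\rho_0)/r$. Its existence is proved in Theorem 5.

**Theorem 2.** *For $\rho_0\in M$, the following are equivalent.*

*(a) Symmetry in mean and variance is stable at $\rho_0$.*

*(b) Strong symmetry is stable at $\rho_0$.*

*(c) $T_n$ has one and the same limit law along all local sequences at $\rho_0$.*

*(d) $C$ is a linear subspace.*

*In this case $2T_n$ converges in law to $\chi^2_{\dim C}$ along all local sequences.*

The implication from (c) to (d) is a converse of Wilks' theorem. It does not assume that the common law is a chi-square law.

The third theorem uses only the means. We regard $C$ as a subset of the Hilbert space $H=L^2(q/\rho_0)$, whose norm $|\cdot|$ is the Fisher norm at $\rho_0$. A point of a subset of $H$ is called *smooth* if, near that point, the subset is an analytic submanifold of some finite dimension $k$. At such a point, let $B$ be the second fundamental form, let $e_1,\dots,e_k$ be an orthonormal tangent basis, and put

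$$
\alpha=\sum_{i,j}|B(e_i,e_j)|^2,\qquad \beta=\Big|\sum_iB(e_i,e_i)\Big|^2 .
$$

By the Gauss equation, $\beta-\alpha$ is the scalar curvature.

**Theorem 3.** *Assume that symmetry in mean is stable at $\rho_0$.*

*(1) If an analytic curve from an open interval to $H$ lies in $C$ on a nonempty open subinterval, then it lies entirely in $C$. In particular, $C=-C$.*

*(2) At every smooth point of $C$, we have $\beta=2\alpha$, and the dimension $k$ is twice the learning coefficient at $\rho_0$.*

*(3) If the scalar curvature is nonpositive on some nonempty open set of smooth points, then $C$ is a linear subspace.*

## 4 Resolution of Singularities on Pairs of Parameters

We call a set or a map *definable* if it is globally subanalytic. This class contains semialgebraic sets and restrictions of analytic functions to compact subanalytic sets, and it is closed under Boolean operations, products, and projections. We use three known facts. The first two are found in (van den Dries & Miller, 1996), and the third in (Marker & Steinhorn, 1994; Lion & Speissegger, 2004).

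**(D.1)** A definable surjection has a definable section. As $s\to+0$, a bounded definable function of $s$ has a limit, and a positive one is asymptotic to $\ell s^e$ with $\ell>0$ and $e$ rational.

**(D.2)** For a definable map on a nonempty definable set, some nonempty relatively open subset is an analytic manifold on which the map is analytic.

**(D.3)** A Hausdorff limit of members of a bounded definable family of compact sets is definable.

The next theorem is Watanabe's division argument, applied to the true parameter and the estimated parameter together. The letter $c$ denotes constants which depend only on the machine.

**Theorem 4.** *There are finitely many disjoint closed cubes in $\mathbf R^{2d}$, a compact definable subset $U$ of their union, analytic maps $g=(g_1,g_2)$ and $m$ near the cubes, and functions $a_u(x)$, with the following properties.*

*(1) $g(U)\subset W\times W$, and $g(U)$ contains every pair $(w,w')$ with $\rho_w\ne\rho_{w'}$.*

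*(2) $\rho_{g_2(u)}-\rho_{g_1(u)}=m(u)\,a_u$, where $m$ is real valued.*

*(3) On a fixed complex neighborhood of each cube, $a_u(x)$ is holomorphic in $u$ and bounded by $cF(x)$.*

*(4) For $u\in U$, we have $\|a_u\|>0$ and $\int a_u\,q\,dx=0$.*

(Proof) The function $\Delta(w,w')=\|\rho_{w'}-\rho_w\|^2$ is nonnegative and analytic near $W\times W$. We discard the neighborhoods on which it vanishes identically. By Hironaka (1964), a neighborhood of any other point is the image of a proper analytic map $g$ such that, in local coordinates, $\Delta(g(u))$ is a monomial $u^{2\kappa}$ times a positive analytic function.

On a small polydisc, expand

$$
\rho_{g_2(u)}(x)-\rho_{g_1(u)}(x)=\sum_\nu c_\nu(x)u^\nu .
$$

The inner product of this function with any element of $L^2(q)$ is an analytic function which is $O(|u^\kappa|)$ for real $u$. Hence $c_\nu=0$ almost everywhere unless $\nu\ge\kappa$ in every coordinate. We put $m(u)=u^\kappa$ and define $a_u$ as the quotient. The maximum principle gives (3), and $\|a_u\|^2$ is the positive factor above.

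By properness and compactness, finitely many smaller cubes suffice to cover the pairs in (1). In each cube, let $U$ be the closure of $\{u\,;\,g(u)\in W\times W,\ m(u)\ne0\}$. The integral in (4) vanishes on this set by (2), and on its closure by continuity. (Q.E.D.)

Put

$$
\phi(\tau,u)=\tau a_u,\qquad \Gamma=\phi(\mathbf R\times U).
$$

For every $\rho_0\in M$, the map $\phi$ is analytic and proper both into $L^2(q)$ and into $H$. Thus $\Gamma$ is a closed cone whose closed bounded subsets are compact, and the two norms define the same topology on it. It contains all differences of points of $M$.

For closed subsets of $\Gamma$, we write $S_j\to S$ if every point of $S$ is a limit of points of $S_j$, and every accumulation point of a sequence of points of $S_j$ belongs to $S$. This is equivalent to pointwise convergence of the distance functions. Every sequence of closed subsets containing $0$ has a convergent subsequence.

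**Definition.** A *limit set* at $\rho_0$ is a limit of $(M-\rho_{w_j})/r_j$, where $\rho_{w_j}\to\rho_0$ and $r_j\to+0$.

Since the center moves, a limit set need not be a cone.

**Theorem 5.** *(1) If $S$ is a limit set at $\rho_0$, then so is $t(S-\theta)$ for all $\theta\in S$ and $t>0$.*

*(2) The tangent cone $C$ exists, and $tC=C$ for $t>0$.*

*(3) Every limit set has a smooth point.*

(Proof) For (1), write $\theta=\lim(\rho_{w_j'}-\rho_{w_j})/r_j$, and use the centers $\rho_{w_j'}$ and the scales $r_j/t$.

For $f\in L^2(q)$, $w\in W$ and $0<r\le1$, define

$$
D_f(w,r)=\operatorname{dist}\Big(f,\frac{M-\rho_w}{r}\Big)=\frac1r\min_{w'\in W}\|rf+\rho_w-\rho_{w'}\|. \tag{1}
$$

The square of the last norm is analytic in $(r,w,w')$. Hence $D_f$ is continuous and definable, and $0\le D_f\le\|f\|$. By (D.1) it has a limit as $r\to+0$, which proves (2).

For (3), we have $(M-\rho_{w_j})/r_j=\phi(L_j)$, where

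$$
L_j=\{(m(u)/r_j,u)\,;\,u\in U,\ g_1(u)=w_j\}\cup(\{0\}\times U). \tag{2}
$$

These sets belong to a definable family with parameters $(w,r)$. Apply (D.3) after the substitution $\tau\mapsto\tau/(1+|\tau|)$. A subsequence of $L_j$ converges to a closed definable set $L$, and $S=\phi(L)$ because $\phi$ is proper.

The unit sphere of $\Gamma$ is compact, so there is an orthogonal projection $P$ of finite rank in $H$ such that $|Ph|\ge|h|/2$ on $\Gamma$. By part (1), differences of points of $S$ lie in $\Gamma$. Therefore $P$ maps $S$ homeomorphically onto the definable set $P\phi(L)$.

Take a definable section $\sigma$ of $P\phi:L\to PS$. By (D.2), it is analytic on a nonempty relatively open analytic manifold $Y\subset PS$. The analytic map $\phi\circ\sigma$ has the left inverse $P$. It is therefore an embedding of $Y$ onto $S\cap P^{-1}(Y)$, which is open in $S$. (Q.E.D.)

## 5 Likelihood Function and Gaussian Limit

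Let $Z$ be the centered Gaussian process on $H$ whose covariance is the inner product. By Theorem 4 (3), $\xi(u)=Z(a_u)$ has a version with analytic paths, whose supremum has all moments. Hence $Z(\tau a_u)=\tau\xi(u)$ defines a continuous version of $Z$ on $\Gamma$, and

$$
|Z(h)|\le\Xi\,|h|\qquad(h\in\Gamma) \tag{3}
$$

for a random variable $\Xi$ with all moments finite. For a limit set $S$, we define

$$
T(S)=\max_{h\in S}\Big\{Z(h)-\frac{|h|^2}2\Big\},\qquad G(S)=\frac{|\hat h|^2}2,
$$

where $\hat h$ is the maximizer. It exists and satisfies $|\hat h|\le2\Xi$ by equation (3). It is almost surely unique, because a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, has almost surely at most one maximizer (Kim & Pollard, 1990, Lemma 2.6).

**Theorem 6.** *Every moment of $G_n$ and $T_n$ is bounded uniformly in $n$ and $w$. If $\rho_{w_j}\to\rho_0$ and $\sqrt{n_j}\,(M-\rho_{w_j})\to S$, then $(G_n,T_n)$ converges along $(n_j,w_j)$ to $(G(S),T(S))$, in law and with all joint moments.*

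(Proof) Put $b_u=a_u/\rho_w$, and let $\mathbb P_n$ denote the sample mean. The functions $b_u$, $b_u^2$ and $(\pm b_u)_-^2$ are bounded by $cF^4$ and are Lipschitz in $u$ with constant $cF^4$. Also $E_w[F^s]\le\int F^{s+1}q\,dx$. For each of these families $f_u$ and each $s\geq2$, the Marcinkiewicz–Zygmund inequality gives

$$
E_w\big|\sqrt n(\mathbb P_n-E_w)(f_u-f_{u'})\big|^s\le c_s|u-u'|^s .
$$

By Kolmogorov's criterion, the processes $\sqrt n(\mathbb P_n-E_w)f_u$ are tight and their suprema have bounded moments, uniformly in $n$ and $w$. On $U$ this applies to $\xi_n(u)=\sqrt n\,\mathbb P_nb_u$, since $E_wb_u=0$.

Firstly we bound the estimator, by the inequality used in (Gassiat, 2002). If $\rho_{\hat w}\ne\rho_w$, write $(w,\hat w)=g(\hat u)$ and $\hat\tau=\sqrt n\,m(\hat u)$. Otherwise put $\hat\tau=0$ and take any $\hat u$. From $\log(1+y)\le y-y_-^2/2$,

$$
0\le T_n=\sum_{i=1}^n\log\Big(1+\frac{\hat\tau b_{\hat u}(X_i)}{\sqrt n}\Big)\le\hat\tau\xi_n(\hat u)-\frac12\mathbb P_n(\hat\tau b_{\hat u})_-^2 . \tag{4}
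$$

By Theorem 4 (4) and compactness, there is $c_0>0$ such that

$$
E_w(\pm b_u)_-^2\ge\int(\pm a_u)_-^2F^{-1}q\,dx\ge2c_0\qquad(u\in U,\ w\in W).
$$

The corresponding sample means are all at least $c_0$, outside an event whose probability is $O(n^{-s})$ for every $s$. Outside this event, equation (4) gives $|\hat\tau|\le2\sup|\xi_n|/c_0$. On it, we still have $|\hat\tau|\le c\sqrt n$. Thus $\hat\tau$ and $T_n$ have bounded moments.

Secondly we expand the logarithm. If $1+y=\rho_{w'}/\rho_w$, then $1+y\ge F^{-2}$, so that

$$
|\log(1+y)-y+y^2/2|\le F^2|y|^3. \tag{5}
$$

It follows that

$$
\Big|G_n-\frac{\hat\tau^2}2\int \frac{a_{\hat u}^2}{\rho_w}\,q\,dx\Big|\le \frac{c|\hat\tau|^3}{\sqrt n}, \tag{6}
$$

which bounds the moments of $G_n$.

Lastly we take the limit. Since $|1/\rho_w-1/\rho_0|\le F^2|\rho_w-\rho_0|$, the covariance of $\xi_n$ converges uniformly to that of $\xi$. Lyapunov's theorem and tightness give $\xi_n\to\xi$ in law, in the space of continuous functions on $U$. Let $L_j$ be the set in equation (2) with $r_j=n_j^{-1/2}$. By equation (5), the log likelihood ratio equals

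$$
\tau\xi_n(u)-\frac{\tau^2}{2}|a_u|^2+o_p(1)
$$

uniformly on bounded parts of $L_j$.

The triple $(\xi_n,\hat\tau,\hat u)$ is tight. Take any subsequence along which it converges in law and $L_j$ converges. In the limit, $\hat\tau a_{\hat u}$ belongs to $S$ and maximizes $Z(h)-|h|^2/2$ on $S$, so it equals $\hat h$. Together with equation (6), this proves the convergence in law. The moments converge by uniform integrability. (Q.E.D.)

## 6 Rigidity of the Gaussian Limit

In this section we fix a limit set $S$. For $\theta\in H$ and $t>0$, put

$$
T(\theta,t)=\max_{h\in S}\Big\{t\big(Z(h)-Z(\theta)\big)-\frac{t^2}2|h-\theta|^2\Big\},\qquad \mu(\theta,t)=E[T(\theta,t)].
$$

If $\theta\in S$, then $T(\theta,t)=T(t(S-\theta))$, and we also put $G(\theta,t)=G(t(S-\theta))$.

**Theorem 7.** *Let $\theta$ be a smooth point of $S$ of dimension $k$, and write $G=G(\theta,t)$, $T=T(\theta,t)$. As $t\to\infty$, $2T$ converges to $\chi_k^2$ in law and with all moments, and*

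$$
t^2E[G-T]\to\frac{2\alpha-\beta}4, \tag{7}
$$

$$
t^2\Big(E[G^2-T^2]-(k+2)E[G-T]\Big)\to\frac{2\alpha+\beta}4. \tag{8}
$$

(Proof) By Theorem 5 (1), we may assume $\theta=0$. Let $V$ be the tangent space. Near $0$, the set $S$ is the graph of an analytic map

$$
\eta(v)=\tfrac12B(v,v)+\eta_3(v)+\cdots\in V^\perp ,
$$

where $\eta_3$ is homogeneous of degree three. Choose $\delta>0$ such that the series converges absolutely on a neighborhood of $\{|v|\le\delta\}$, and the graph over this ball lies in $S$ and contains all points of $S$ of norm at most $\delta$. Put $\epsilon=1/t$ and

$$
z_i=Z(e_i),\qquad N_{ij}=Z(B(e_i,e_j)),\qquad Q(y)=Z(\eta_3(y))-\tfrac18|B(y,y)|^2 .
$$

The standard normal vector $z$ is independent of $(N,Q)$. In this proof, $O(\epsilon^3)$ denotes a quantity bounded by $\epsilon^3$ times a fixed random variable with all moments finite.

Assume $2\Xi\epsilon<\delta$. The maximizer on $tS$ is then $y+t\eta(\epsilon y)$, where $|y|\le2\Xi$ and $y$ is a critical point of

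$$
z\cdot y-\frac{|y|^2}2+tZ(\eta(\epsilon y))-\frac{t^2}2|\eta(\epsilon y)|^2
=z\cdot y-\frac{|y|^2}2+\frac\epsilon2\,y\cdot Ny+\epsilon^2Q(y)+O(\epsilon^3).
$$

The gradient of the remainder is also $O(\epsilon^3)$ on $|y|\le2\Xi$. Hence

$$
y=z+\epsilon Nz+\epsilon^2\big(N^2z+\nabla Q(z)\big)+O(\epsilon^3).
$$

We substitute this into the function above and into $G=|y|^2/2+\epsilon^2|B(y,y)|^2/8+O(\epsilon^3)$. Using $z\cdot\nabla Q(z)+|B(z,z)|^2/8=3Q(z)$, we obtain

$$
T=A_0+\epsilon A_1+\epsilon^2A_2+O(\epsilon^3),\qquad
G=A_0+2\epsilon A_1+3\epsilon^2A_2+O(\epsilon^3),
$$

where

$$
A_0=\tfrac12|z|^2,\qquad A_1=\tfrac12z\cdot Nz,\qquad A_2=\tfrac12|Nz|^2+Q(z).
$$

These expansions also hold when $2\Xi\epsilon\ge\delta$, because then $1\le(2\Xi\epsilon/\delta)^3$ and $0\le G,T\le2\Xi^2$.

Conditionally on $z$, the variable $A_1$ has mean zero and variance $|B(z,z)|^2/4$, and $A_2$ has mean

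$$
\frac12\sum_i|B(e_i,z)|^2-\frac18|B(z,z)|^2 .
$$

We have $E\sum_i|B(e_i,z)|^2=\alpha$ and $E|B(z,z)|^2=2\alpha+\beta$. Moreover, $E[|z|^2f(z)]=(k+l)E[f(z)]$ if $f$ is homogeneous of degree $l$. Therefore

$$
t^2E[G-T]\to2E[A_2]=\alpha-\frac{2\alpha+\beta}4,
$$

$$
t^2E[G^2-T^2]\to E[3A_1^2+4A_0A_2]=(k+2)\alpha-(k+1)\frac{2\alpha+\beta}4 ,
$$

which give equations (7) and (8). (Q.E.D.)

**Remark.** The expansion of $T$ is a Gaussian case of the Bartlett correction (Lawley, 1956). The combination $2\alpha-\beta$ also governs the volume of small extrinsic balls (Kowalski & Preiss, 1987; Karp & Pinsky, 1989), and it has no definite sign. The point of Theorem 7 is that the limit in equation (8) is positive unless $B=0$.

The next theorem carries information from one smooth piece to the whole of $S$. Part (1) is a standard scaling argument; compare the relation between the maximum of Brownian motion with parabolic drift and its location (Janson, 2013). Parts (2) and (3) parallel the use of Gaussian integrals for uniformly distributed measures by Kirchheim and Preiss (2002).

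**Theorem 8.** *(1) If $\theta\in S$ and $E[G(\theta,t)]=E[T(\theta,t)]$ for all $t>0$, then $\mu(\theta,t)$ does not depend on $t$.*

*(2) For every $t>0$, the function $\mu(\cdot,t)$ is real analytic on $H$.*

*(3) If $\theta\notin S$, then $\mu(\theta,t)\to-\infty$ as $t\to\infty$.*

(Proof) The function

$$
\psi(s)=s^2\mu(\theta,1/s)=E\max_{h\in S}\Big\{s\big(Z(h)-Z(\theta)\big)-\frac{|h-\theta|^2}2\Big\}
$$

is finite and convex for $s>0$. The expectation of $Z(h)-Z(\theta)$ at the maximizer is a subgradient, and it equals $sE[T(\theta,1/s)+G(\theta,1/s)]$. Under the assumption of (1), this is $2\psi(s)/s$. Thus the locally Lipschitz function $\psi(s)/s^2$ has derivative zero almost everywhere, which proves (1).

By the Cameron–Martin formula,

$$
\mu(\theta,t)=e^{-t^2|\theta|^2/2}\,E\big[T(0,t)\,e^{tZ(\theta)}\big]-\frac{t^2|\theta|^2}2 .
$$

Expand the exponential inside the expectation. By the Cauchy–Schwarz inequality, the term of degree $l$ comes from a multilinear form of norm at most $E[T(0,t)^2]^{1/2}\,t^l\sqrt{(2l-1)!!}/l!$. The series has infinite radius of convergence, which proves (2).

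By equation (3), $tZ(h)\le t\Xi|\theta|+\Xi^2+t^2|h-\theta|^2/4$ on $S$. Hence

$$
\mu(\theta,t)\le t|\theta|E[\Xi]+E[\Xi^2]-\frac{t^2}4\min_{h\in S}|h-\theta|^2,
$$

which proves (3). (Q.E.D.)

**Theorem 9.** *Assume $E[G(\theta,t)]=E[T(\theta,t)]$ for all $\theta\in S$ and $t>0$. Assume also that either the second moments agree for all such $\theta$ and $t$, or $B=0$ on some nonempty open set of smooth points. Then $S$ is a finite dimensional linear subspace.*

(Proof) Smooth points exist by Theorem 5 (3). If the second moments agree, then $B=0$ at all of them by equation (8). In either case, a nonempty relatively open part $S'$ of $S$ is an open subset of an affine subspace $V$, of some dimension $k$. Translating $S$, we may assume $0\in S'$.

By Theorem 7 and Theorem 8 (1), $\mu(\theta,t)=k/2$ for all $\theta\in S'$ and $t>0$. By Theorem 8 (2), the same equality holds for all $\theta\in V$. Theorem 8 (3) then shows that $V\subset S$.

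Let $z$ be the standard normal vector obtained by restricting $Z$ to $V$. Then $T(S)\ge|z|^2/2$, and both sides have mean $k/2$. They are therefore equal almost surely. If some $h\in S$ had a nonzero component $h^\perp$ orthogonal to $V$, then $Z(h^\perp)$ would be a nondegenerate normal variable independent of $z$. We would have $Z(h)-|h|^2/2>|z|^2/2$ with positive probability, which is impossible. Hence $S=V$. The original set is a translate of $V$ containing $0$, so it also equals $V$. (Q.E.D.)

## 7 Proofs of the Main Theorems

If $S$ is a linear subspace of dimension $k$, then $G(S)=T(S)$ and $2T(S)$ has the law $\chi^2_k$. Every sequence has a subsequence to which Theorem 6 applies. Hence strong symmetry holds along any sequence all of whose limit sets are linear. Since moments are bounded, strong symmetry implies symmetry in mean and variance.

The limit sets of local sequences at $\rho_0$ are exactly the sets $C-\theta$ with $\theta\in C$. In the first two proofs we take $S=C$. Then $t(C-\theta)=C-t\theta$, and $\mu(\theta,t)=\mu(t\theta,1)$ for all $\theta\in H$.

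(Proof of Theorem 3) By Theorem 6, the means of $G(\theta,t)$ and $T(\theta,t)$ agree for all $\theta\in C$ and $t>0$. By Theorem 8 (1), $\mu(t\theta,1)$ does not depend on $t$. Letting $t\to0$, we obtain

$$
\mu(\theta,t)=\mu(0,1)\qquad(\theta\in C,\ t>0). \tag{9}
$$

Let $\gamma$ be a curve as in (1). By Theorem 8 (2), the equality $\mu(\gamma(s),t)=\mu(0,1)$ extends from the subinterval to all $s$. By Theorem 8 (3), $\gamma(s)\in C$. The curves $\gamma(s)=s\theta$ give $C=-C$.

The constant $\mu(0,1)$ is the learning coefficient, so (2) follows from equation (9) and Theorem 7. In (3), the relations $\beta=2\alpha$ and $\beta\le\alpha$ give $B=0$ on an open set, and Theorem 9 applies. (Q.E.D.)

(Proof of Theorem 2) We have seen that (d) implies (b) and (c), and that (b) implies (a). By Theorems 6 and 9, (a) implies (d).

Assume (c). All the variables $T(\theta,t)$ with $\theta\in C$ have the law of $T(C)$. Hence equation (9) holds, and with it the conclusion (1) of Theorem 3. Take a smooth point of $C$, of dimension $k$. By Theorem 7, $2T(C)$ has the law $\chi_k^2$.

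Since $C=-C$, we have $2T(C)\ge Z(h)^2$ for every unit vector $h\in C$. If $C$ contained $k+1$ linearly independent vectors, then

$$
\Pr\big(2T(C)\le\epsilon^2\big)=O(\epsilon^{k+1})\qquad(\epsilon\to+0),
$$

contrary to the law $\chi^2_k$. Thus the linear span $V$ of $C$ has dimension $k$, and $C$ contains an open subset of $V$. Continuation along straight lines gives $C=V$. (Q.E.D.)

(Proof of Theorem 1) Under (c), the only limit set at a point of $O$ is the tangent space. Hence (c) implies (b), and (b) implies (a).

Assume (a). Every limit set arises in Theorem 6, by taking $n_j=\lfloor r_j^{-2}\rfloor$. By Theorem 5 (1) and Theorem 9, all limit sets at points of $O$ are linear subspaces. We must still exclude that these subspaces rotate as the center and the scale change.

Firstly, fix $f\in L^2(q)$ and a closed ball $M_1$ of $M$ contained in $O$. We claim that the function $D_f(w,r)$ of equation (1) converges uniformly, as $r\to+0$, on the definable set $\{w\,;\,\rho_w\in M_1\}$.

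Suppose that it does not. By (D.1), there are $\epsilon>0$, a definable curve $w(s)$ in this set, and definable functions $0<r(s)<r'(s)<s$ such that

$$
|D_f(w(s),r(s))-D_f(w(s),r'(s))|\ge\epsilon .
$$

The two terms have distinct limits as $s\to+0$. For each number $\lambda$ strictly between these limits and all small $s$, there is a least $r_\lambda(s)\in[r(s),r'(s)]$ such that

$$
D_f(w(s),r_\lambda(s))=\lambda .
$$

The function $r_\lambda$ is definable, so $r_\lambda(s)\sim\ell_\lambda s^{e_\lambda}$ with $e_\lambda$ rational. There are uncountably many levels $\lambda$, hence two distinct levels $\lambda,\lambda'$ have the same exponent.

Choose $s_j\to0$ such that $\rho_{w(s_j)}$ converges and $(M-\rho_{w(s_j)})/r_\lambda(s_j)$ converges to a set $S$. With the scales $r_{\lambda'}(s_j)$, the limit is $(\ell_\lambda/\ell_{\lambda'})S$. This equals $S$, because $S$ is linear. Therefore $\lambda=\operatorname{dist}(f,S)=\lambda'$, a contradiction. The claim is proved.

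Write $C_\rho$ for the tangent cone at $\rho$. The claim shows that $C_\rho$ is the only limit set at $\rho\in O$, and that $\operatorname{dist}(f,C_\rho)$ is continuous in $\rho$ for every $f$. Since the unit sphere of $\Gamma$ is compact, the unit spheres of the subspaces $C_\rho$ vary continuously in the Hausdorff distance.

Secondly, fix $\rho_0\in O$, and let $\pi$ be the orthogonal projection of $L^2(q)$ onto $V=C_{\rho_0}$. A limit of normalized differences of points tending to $\rho_0$ belongs to a limit set at $\rho_0$, hence to $V$. Therefore, on a sufficiently small ball $M_1=\{\rho\in M\,;\,\|\rho-\rho_0\|\le\delta\}$,

$$
\|\pi(\rho-\rho')\|\ge\tfrac12\|\rho-\rho'\|, \tag{10}
$$

and $\pi:C_\rho\to V$ is an isomorphism whose inverse is continuous in $\rho$.

Let $v\in V$ with $\|v\|<\delta/4$, and let $\rho$ minimize $\|\pi(\rho-\rho_0)-v\|$ on $M_1$. By equation (10), $\|\rho-\rho_0\|\le4\|v\|<\delta$. The residual is then orthogonal to $\pi C_\rho=V$, so it vanishes. Thus $\rho\mapsto\pi(\rho-\rho_0)$ has a Lipschitz inverse $\Psi$ on $\{\|v\|<\delta/4\}$, whose image is a neighborhood of $\rho_0$ in $M$.

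The difference quotients of $\Psi$ at $v$ stay in a compact subset of $\Gamma$, and their accumulation points lie in $C_{\Psi(v)}$. Hence $\Psi$ is differentiable, and its derivative is the inverse of $\pi:C_{\Psi(v)}\to V$. This derivative is continuous, which proves (c). (Q.E.D.)

**Remark.** The second step follows known tangent cone criteria for $C^1$ regularity (Ghomi & Howard, 2014; Kurdyka, Le Gal, & Nguyen, 2018; Rocha & Sampaio, 2025). For general closed sets, flatness of all limit sets does not imply $C^1$ regularity, and the approximating planes must also be required to converge (Käfer, 2018). Here their convergence is supplied by the first step.

## 8 Discussion

### 8.1 Hierarchical Learning Machines

Theorem 3 shows that even the symmetry in mean is unstable in three standard machines. In each case there is a local sequence along which $n$ times the sum of the generalization and training errors has a nonzero limit.

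**Perceptrons.** Let $y=\sum_{i=1}^J\lambda_i\tanh(\omega_ix)$ plus standard normal noise, where $x$ is uniform on $[-1,1]$ and $W=[-1,1]^{2J}$. Let $f_0$ be any true regression function with $\lambda_J=0$. Varying $\lambda_J$ shows that

$$
\gamma(\omega)=\rho_0(x,y)\,(y-f_0(x))\tanh(\omega x)
$$

lies in $C$ for $|\omega|\le1$. This curve is analytic on $\mathbf R$. Under stability, $C$ would contain the whole curve, and hence its limit $\rho_0(x,y)(y-f_0(x))\operatorname{sign}(x)$. But every $a_u$ is continuous in $(x,y)$ by Cauchy's integral formula, so this limit does not belong to $\Gamma$.

**Normal mixtures.** Consider $\sum_{i=1}^J\lambda_iN(\omega_i,1)$ with $J\ge2$ and $|\omega_i|\le1$, and take $q=N(0,1)$. At any true distribution with $\lambda_J=0$, the analytic curve $e^{\omega x-\omega^2/2}-\rho_0(x)$ lies in $C$ for $|\omega|\le1$. Every element of $\Gamma$ is bounded by a multiple of $F(x)=e^{c(|x|+1)}$, so the curve leaves $C$ for large $\omega$.

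**Reduced rank regression.** Let the inputs be bounded, with identity second moment matrix. Let the coefficient matrix be a product through $J\ge1$ hidden units, where $J$ is smaller than both the input and output dimensions, and let $W$ be a cube centered at $0$. At the zero matrix, $C$ is the cone of matrices of rank at most $J$, with the Frobenius norm.

Take a matrix of rank $J$, and multiply on the left by the reflection in its column space. This isometry preserves $C$, fixes the matrix, and acts as $-1$ on its normal space. Hence $\beta=0$. Since $C$ is not linear, Theorem 3 (3) excludes stability.

### 8.2 Sharpness of the Smoothness Condition

Consider the normal distribution on $\mathbf R^2$ with identity covariance and mean $(w^3,w^4)$, $|w|\le1$. The Fisher information vanishes at $w=0$, where $M$ is of class $C^1$ but not $C^2$. By Theorem 1, strong symmetry is locally uniform near this point. Thus $C^1$ cannot be replaced by $C^2$.

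Next let the mean range over the two tangent parabolas $w_2=\pm w_1^2$, $|w_1|\le1$. Every tangent cone near the origin is a line, so the symmetry is stable at each of these points. It is nevertheless not locally uniform. At $w_1=n^{-1/4}$, the limit set consists of two parallel lines. Hence Theorem 1 cannot be obtained by examining only perturbations of order $1/\sqrt n$.

### 8.3 Symmetry of the Means Alone

We have not decided whether the variance can be omitted from Theorems 1 and 2 for every analytic machine. By Theorem 3 (3), it can be omitted from Theorem 2 unless the scalar curvature of $C$ is positive on a dense set of smooth points.

The necessary conditions (1) and (2) of Theorem 3 do not settle the remaining case. Indeed, the cone

$$
h_1^2+h_2^2+h_3^2=(\pi/4)^2h_4^2
$$

is closed under analytic continuation. Two of its principal curvatures are equal and the third is zero, so $\beta=2\alpha$. If $\tan\vartheta=\pi/4$, twice its learning coefficient is

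$$
\cos^2\vartheta+3\sin^2\vartheta+\frac8\pi\sin\vartheta\cos\vartheta=3,
$$

which equals its dimension. We do not claim that this cone is symmetric in mean. It shows that a proof based on the means alone would need further information.

## 9 Conclusion

We have characterized the analytic learning machines whose maximum likelihood errors remain symmetric, in mean and variance, when the true distribution moves. The symmetry is stable at one distribution exactly when the tangent cone is linear, and it is locally uniform exactly when the set of distributions is a $C^1$ manifold. At every other singularity, the symmetry is a pointwise property only.
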